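\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{LEM}[THM]{Lemma}
\theoremstyle{definition}
\newtheorem{ASSU}[THM]{Assumption}
\newtheorem{DEF}[THM]{Definition}
\newcommand{\vc}{\bm}
\newcommand{\ol}{\overline}
\newcommand{\ool}[1]{\overline{\overline{\bm{#1}}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\piN}{\bm{\pi}^{(N)}}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE SUBGEOMETRIC TOTAL-VARIATION FORMULA FOR LEVEL-INCREMENT TRUNCATION OF M/G/1-TYPE MARKOV CHAINS, WITH A CORRECTED NORMALIZATION}

\bigskip
Claude. Autonomous unpublished manuscript
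\end{center}

\begin{abstract}
We study the level-increment (LI) truncation of a positive recurrent M/G/1-type Markov chain. We assume that the $G$-matrix is aperiodic and that the integrated tails of the level increments are asymptotically proportional to the tail of a long-tailed distribution. We then give a short, self-contained proof of Ouchi and Masuyama's convergence formula for the error in the stationary distribution, without their high-order long-tailedness condition. The formula is correct for the total-variation distance, which is half the $\ell^1$ distance. For the $\ell^1$ distance, in which their preprint states it, the constant must be doubled. An example shows that the aperiodicity cannot be dropped.
\end{abstract}

\section{Introduction}

The level-increment (LI) truncation of an M/G/1-type Markov chain shortens every upward jump of more than $N$ levels to exactly $N$ levels. It makes the sums in the standard numerical algorithms finite, at the price of replacing the stationary distribution $\vc\pi$ by an approximation $\piN$.

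Ouchi and Masuyama found the asymptotic error on each fixed level for light-tailed \cite{OM-geo} and long-tailed \cite{OM-level} increments. In \cite[Theorem~3.5]{OM-TV} they stated a formula for the error over all levels, assuming an aperiodic $G$-matrix and high-order long-tailed integrated tails. Their argument is the only one we know of. It uses the level-wise theorem and a block difference formula from \cite{OM-level}, together with the tail asymptotics of $\vc\pi$ from \cite{Masu16}. It then splits the levels at $N-\lfloor N^{1-1/p}\rfloor$ and estimates three multiple sums. The resulting statement needs a correction: with the $\ell^1$ norm used there, \emph{it is false by a factor of two}. It becomes true as written when the norm is replaced by the total-variation distance.\footnote{All references to the contents of \cite{OM-TV} are to its arXiv version. We have not checked the text of the journal version.}

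Our aim is to prove the corrected theorem directly. We keep the aperiodicity, but need only ordinary long-tailedness. The proof rests on one observation about expected occupation times. Up to an error bounded in $\ell^1$, starting the chain one level higher adds a \emph{nonnegative} vector of mass $1/|\sigma|$, where $\sigma<0$ is the mean drift, and this vector vanishes below the new starting level. Truncation therefore removes mass from the levels above $N$ and returns it in proportion to $\vc\pi$. The two parts barely overlap, so the error can be read off at once. None of the three earlier results listed above is used for this formula.

Several ingredients are not new. The passage-time identities are classical \cite[Chapters~2 and~3]{Neut89}. The perturbation identity (\ref{eq:difference}) is of a kind going back to Schweitzer \cite{Schw68}. It was applied to these chains, with occupation times decomposed through the $G$-matrix, in \cite{MKK,OM-level}. The geometric convergence of the powers of the $G$-matrix is also used in \cite{OM-TV}. What we add is to average the occupation vectors over the starting phase and to estimate them on all levels at once.

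Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:main} states the theorem and explains the correction, and Section~\ref{sec:concl} concludes. The main proof is Appendix~\ref{app:main}. The other appendices contain definitions, a proof of the known tail asymptotics of $\vc\pi$, and the periodic example.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation for the chain and its truncation, following \cite{OM-TV}.

Let $\bbL_0=\{0\}\times\{1,\dots,M_0\}$, let $\bbL_k=\{k\}\times\{1,\dots,M_1\}$ for $k\ge1$, and let $\bbS=\bigcup_{k\ge0}\bbL_k$. A state $(k,i)$ has \emph{level} $k$ and \emph{phase} $i$. Consider a Markov chain $\{(X_n,J_n)\}$ on $\bbS$ whose transition matrix, partitioned by levels, is
\[
\vc P=\begin{pmatrix}
\vc B(0)&\vc B(1)&\vc B(2)&\vc B(3)&\cdots\\
\vc B(-1)&\vc A(0)&\vc A(1)&\vc A(2)&\cdots\\
\vc O&\vc A(-1)&\vc A(0)&\vc A(1)&\cdots\\
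\vc O&\vc O&\vc A(-1)&\vc A(0)&\cdots\\
\vdots&\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.
\]
We write $\vc e$ for a column vector of ones.

\begin{ASSU}\label{as:basic}
(i) $\vc P$ is irreducible. (ii) $\vc A:=\sum_{n\ge-1}\vc A(n)$ is stochastic and irreducible, with stationary vector $\vc\varpi$. (iii) $\sum_{n\ge1}n\vc B(n)\vc e$ is finite. (iv) $\sigma:=\vc\varpi\sum_{n\ge-1}n\vc A(n)\vc e<0$.
\end{ASSU}

Under this assumption $\vc P$ is positive recurrent \cite[Chapter~XI, Proposition~3.1]{Asmu03}. Its stationary distribution $\vc\pi=(\vc\pi(0),\vc\pi(1),\dots)$ is strictly positive. Let $\vc G$ be the $G$-matrix: $G_{i,j}$ is the probability that the chain started at $(k,i)$, $k\ge2$, first enters level $k-1$ in phase $j$. This stochastic matrix does not depend on $k$. It has exactly one closed communicating class \cite[Proposition~2.1]{Kimu10}, and hence a unique stationary vector $\vc g$.

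A bar over a sequence denotes its tail sum. Thus $\ol{\vc\pi}(k)=\sum_{\ell>k}\vc\pi(\ell)$, and
\begin{equation}\label{eq:tails}
\ol{\vc A}(k)=\sum_{n>k}\vc A(n),\qquad
\ool A(k-1)=\sum_{\ell\ge k}\ol{\vc A}(\ell)=\sum_{n>k}(n-k)\vc A(n),\qquad k\ge0,
\end{equation}
and likewise for $\vc B$.

For $N\ge1$, the LI truncation $\vc P^{(N)}$ is obtained from $\vc P$ by replacing $\vc A(N)$ and $\vc B(N)$ with $\ol{\vc A}(N-1)$ and $\ol{\vc B}(N-1)$, and all $\vc A(n)$ and $\vc B(n)$, $n>N$, with zero. Let $\piN$ be any stationary distribution of $\vc P^{(N)}$. One exists because truncation can only shorten the return times to the finite set $\bbL_0$ (cf.\ \cite[Proposition~3.1]{OM-level}). We do not need uniqueness.

Finally, let $\|\vc x\|=\sum_{s}|x(s)|$, which is the norm used in \cite{OM-TV}. The total-variation distance is
\[
\dTV(\piN,\vc\pi)=\sup_{E\subset\bbS}\Bigl|\sum_{s\in E}\bigl(\pi^{(N)}(s)-\pi(s)\bigr)\Bigr|=\frac12\|\piN-\vc\pi\|.
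\]

\section{Main Results}\label{sec:main}

We first state the two remaining assumptions of \cite{OM-TV} and a known tail formula. We then give the theorem and compare it with the original statement. The distribution classes $\calL$, $\calL^p$ and $\calS$ are defined in Appendix~\ref{app:classes}.

\begin{ASSU}\label{as:aper}
The closed communicating class of $\vc G$ is aperiodic.
\end{ASSU}

\begin{ASSU}\label{as:tail}
For some distribution function $F$ on $[0,\infty)$, with tail $\ol F=1-F$, the limits
\[
\vc c_A=\lim_{N\to\infty}\frac{\ool A(N)\vc e}{\ol F(N)},\qquad
\vc c_B=\lim_{N\to\infty}\frac{\ool B(N)\vc e}{\ol F(N)}
\]
exist, are finite, and are not both zero.
\end{ASSU}

Define
\[
c=\frac{\vc\pi(0)\vc c_B+\ol{\vc\pi}(0)\vc c_A}{-\sigma},
\]
which is positive because $\vc\pi$ is. If $F\in\calL$, then $\ol F(N-1)\sim\ol F(N)$. Since $\ol{\vc A}(N)=\ool A(N-1)-\ool A(N)$, we then have
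\begin{equation}\label{eq:limits}
\frac{\ool A(N-1)\vc e}{\ol F(N)}\to\vc c_A,\qquad
\frac{\ol{\vc A}(N)\vc e}{\ol F(N)}\to\vc 0,\qquad\text{and likewise for $\vc B$.}
\end{equation}

The next proposition is needed only for the second half of the theorem. It is known, even without Assumption~\ref{as:aper}; see \cite{Taki04} and \cite[Theorem~3.1]{Masu16}. To keep the paper self-contained, we prove it in Appendix~\ref{app:tail}.

\begin{PROP}\label{prop:tail}
If Assumptions~\ref{as:basic}, \ref{as:aper} and \ref{as:tail} hold and $F\in\calS$, then $\ol{\vc\pi}(N)\vc e/\ol F(N)\to c$.
\end{PROP}

\begin{THM}\label{th:main}
Let Assumptions~\ref{as:basic}, \ref{as:aper} and \ref{as:tail} hold. If $F\in\calL$ (in particular, if $F\in\calL^p$ for some $p>1$), then
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac{\dTV(\piN,\vc\pi)}{\ol F(N)}
=\frac{\vc\pi(0)\vc c_B+\ol{\vc\pi}(0)\vc c_A}{-\sigma}=c>0.
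\end{equation}
If $F\in\calS$, then also
\begin{equation}\label{eq:main2}
\lim_{N\to\infty}\frac{\dTV(\piN,\vc\pi)}{\ol{\vc\pi}(N)\vc e}=1.
\end{equation}
With $\|\piN-\vc\pi\|$ in the numerators, the two limits are $2c$ and $2$.
\end{THM}

\begin{proof}
Formula (\ref{eq:main}) is proved in Appendix~\ref{app:main}. Dividing it by the limit in Proposition~\ref{prop:tail} gives (\ref{eq:main2}).
\end{proof}

We now explain the correction. In \cite[Theorem~3.5]{OM-TV} the limits $c$ and $1$ are asserted for $\|\piN-\vc\pi\|$. The first of these can be ruled out independently of our proof. The entries of $\piN-\vc\pi$ sum to zero, so its norm is twice the sum of its positive entries. The level-wise formula \cite[Theorem~5.2]{OM-level} says that $(\piN(k)-\vc\pi(k))/\ol F(N)\to c\,\vc\pi(k)$ for each $k$. Fatou's lemma then gives
\[
\liminf_{N\to\infty}\frac{\|\piN-\vc\pi\|}{\ol F(N)}\ge2c.
\]
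The faulty step in \cite[Appendix~B]{OM-TV} is an appeal to dominated convergence, where the sums over $k$ are bounded in $N$ but have no summable majorant.

Our decomposition (\ref{eq:decomp}) shows where the missing half is. The levels $0,\dots,N$ gain mass $(c+o(1))\ol F(N)$, and the levels above $N$ lose the same amount. No fixed level detects this loss.

\section{Concluding Remarks}\label{sec:concl}

For an aperiodic $G$-matrix and long-tailed $F$, the total-variation formula follows from one lemma on occupation times and one step of the chain. High-order long-tailedness is unnecessary, and subexponentiality enters only in the comparison with $\ol{\vc\pi}(N)\vc e$. The removal of the aperiodicity was proposed as future work in \cite[Section~4]{OM-TV}. Appendix~\ref{app:example} shows that this is impossible in general, since without it the ratio in (\ref{eq:main}) can tend to infinity. We do not determine the exact asymptotics in the periodic case or in the light-tailed case.

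\appendix

\section{Long-tailed and Subexponential Distributions}\label{app:classes}

This appendix recalls the three classes of distributions used above.

\begin{DEF}[\cite{Foss13,Masu13}]
Let $V$ and $V'$ be independent nonnegative random variables with distribution function $F$, where $\ol F(x)>0$ for all $x$.
\begin{enumerate}
\item[(i)] $F$ is \emph{long-tailed} ($F\in\calL$) if $\ol F(x+y)\sim\ol F(x)$ as $x\to\infty$ for each $y>0$.
\item[(ii)] $F$ is \emph{$p$th-order long-tailed} ($F\in\calL^p$, $p\ge1$) if $V^{1/p}$ is long-tailed.
\item[(iii)] $F$ is \emph{subexponential} ($F\in\calS$) if $\PP(V+V'>x)\sim2\ol F(x)$ as $x\to\infty$.
\end{enumerate}
\end{DEF}

We have $\calS\subset\calL$ \cite[Lemma~3.2]{Foss13}. We also have $\calL^p\subset\calL$, because $(x+y)^{1/p}\le x^{1/p}+y$ for $x\ge1$ and $y>0$.

\section{Proof of (\ref{eq:main}) in Theorem~\ref{th:main}}\label{app:main}

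We introduce the occupation vectors, prove one lemma about them, and apply it to a single step of the chain.

Fix a state $\alpha\in\bbL_0$, and let $\tau=\inf\{n\ge0:(X_n,J_n)=\alpha\}$. For $s\in\bbS$, let $\vc\delta_s$ be the unit row vector at $s$, and define
\[
\vc Z_s=\EE_s\Biggl[\sum_{n=0}^{\tau-1}\vc\delta_{(X_n,J_n)}\Biggr].
\]
Positive recurrence gives $\|\vc Z_s\|=\EE_s[\tau]<\infty$. By the Markov property, multiplication by $\vc P$ shifts the time index by one. The sum then telescopes:
\begin{equation}\label{eq:telescope}
\vc Z_s(\vc I-\vc P)=\vc\delta_s-\vc\delta_\alpha.
\end{equation}
For $k\ge1$, let $\vc Z(k)$ be the matrix with rows $\vc Z_{(k,i)}$, and let $\vc z_k=\vc g\vc Z(k)$ be their average under $\vc g$.

\begin{LEM}\label{lem:occupation}
Under Assumptions~\ref{as:basic} and \ref{as:aper}, the following hold.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that $\|\vc Z_{(k,i)}-\vc z_k\|\le C$ for all $k\ge1$ and all $i$.
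\item[(ii)] For $k\ge2$, the vector $\vc z_k-\vc z_{k-1}$ is nonnegative, vanishes on the levels below $k$, and has total mass $1/(-\sigma)$.
\end{enumerate}
\end{LEM}

\begin{proof}
For $k\ge2$, define $\vc U(k)$ like $\vc Z(k)$, but with $\tau$ replaced by the first passage time to level $k-1$. Its rows are nonnegative and vanish on the levels below $k$. The vector $\vc u=\vc U(k)\vc e$ of mean passage times is finite and does not depend on $k$. Put $\vc U(1)=\vc Z(1)$. The chain cannot skip a level on its way down, so the strong Markov property gives
\[
\vc Z(k)=\sum_{m=1}^k\vc G^{k-m}\vc U(m),\qquad\text{and hence}\qquad
\vc z_k=\sum_{m=1}^k\vc g\vc U(m).
\]
Thus $\vc Z(k)-\vc e\vc z_k=\sum_{m=1}^k(\vc G^{k-m}-\vc e\vc g)\vc U(m)$. The row sums of $\vc U(m)$ are bounded in $m$, and $\vc G^n\to\vc e\vc g$ geometrically fast by Assumption~\ref{as:aper}. This proves (i).

Since $\vc z_k-\vc z_{k-1}=\vc g\vc U(k)$, part (ii) reduces to the classical identity $\vc g\vc u=1/(-\sigma)$, which we verify. The vector of mean times to descend $k$ levels is
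\begin{equation}\label{eq:h}
\vc h(k)=\sum_{m=0}^{k-1}\vc G^m\vc u.
\end{equation}
Conditioning on the first step gives $\vc h(k)=\vc e+\sum_{n\ge-1}\vc A(n)\vc h(k+n)$ for $k\ge1$. Multiplying by $\vc\varpi=\vc\varpi\vc A$, we get
\[
\vc\varpi\sum_{n\ge-1}\vc A(n)\bigl[\vc h(k+n)-\vc h(k)\bigr]=-1.
\]
The entries of the bracket are bounded in absolute value by $|n|\max_iu_i$, and they tend to $n\,\vc g\vc u$ as $k\to\infty$. Dominated convergence yields $\sigma\,\vc g\vc u=-1$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:main})]
Draw $(X_0,J_0)$ from $\piN$, take one step according to $\vc P$, and set
\[
D=\max(X_1-X_0-N,\,0),\qquad Y=(X_1,J_1),\qquad Y'=(X_1-D,J_1).
\]
Then $Y$ has distribution $\piN\vc P$, and $Y'$ has distribution $\piN\vc P^{(N)}=\piN$. By (\ref{eq:tails}),
\begin{align*}
d_N&:=\frac{\EE[D]}{-\sigma}=\frac{\piN(0)\ool B(N-1)\vc e+\ol{\vc\pi}^{(N)}(0)\ool A(N-1)\vc e}{-\sigma},\\
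q_N&:=\PP(D>0)=\piN(0)\ol{\vc B}(N)\vc e+\ol{\vc\pi}^{(N)}(0)\ol{\vc A}(N)\vc e.
\end{align*}
Consider the two row vectors
\[
\vc w=\EE[\vc Z_Y-\vc Z_{Y'}],\qquad
\vc\mu=\EE[\vc z_{X_1}-\vc z_{X_1-D};\,D>0].
\]
On $\{D>0\}$ we have $X_1-D\ge N$. By Lemma~\ref{lem:occupation}(ii), $\vc\mu$ is therefore nonnegative, vanishes on the levels $0,\dots,N$, and has mass $d_N$. On $\{D=0\}$ we have $Y=Y'$. By Lemma~\ref{lem:occupation}(i), the expectation defining $\vc w$ therefore converges absolutely in $\ell^1$, and $\|\vc w-\vc\mu\|\le2Cq_N$.

By (\ref{eq:telescope}), $\vc w(\vc I-\vc P)=\piN\vc P-\piN$. In other words, $\piN+\vc w$ is a summable invariant vector of $\vc P$. Every such vector $\vc x$ is a multiple of $\vc\pi$. Indeed, $|\vc x|\le|\vc x|\vc P$ with equal total masses, so the positive and negative parts of $\vc x$ are both invariant. Comparing total masses gives
\begin{equation}\label{eq:difference}
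\piN-\vc\pi=(\vc w\vc e)\vc\pi-\vc w.
\end{equation}
Replacing $\vc w$ by $\vc\mu$, we obtain
\begin{equation}\label{eq:decomp}
\bigl\|(\piN-\vc\pi)-(d_N\vc\pi-\vc\mu)\bigr\|\le4Cq_N.
\end{equation}
The vector $d_N\vc\pi-\vc\mu$ has norm at most $2d_N$. Its entries sum to zero, and those on the levels $0,\dots,N$ sum to $d_N(1-\ol{\vc\pi}(N)\vc e)$. Its norm is thus at least twice the latter number. Consequently,
\begin{equation}\label{eq:sandwich}
d_N\bigl(1-\ol{\vc\pi}(N)\vc e\bigr)-2Cq_N\;\le\;\dTV(\piN,\vc\pi)\;\le\;d_N+2Cq_N.
\end{equation}

By (\ref{eq:limits}), $q_N=o(\ol F(N))$ and $d_N=O(\ol F(N))$. The upper bound in (\ref{eq:sandwich}) then shows that $\|\piN-\vc\pi\|\to0$. Using this and (\ref{eq:limits}) in the formula for $d_N$ gives $d_N/\ol F(N)\to c$. Since $\ol{\vc\pi}(N)\vc e\to0$, (\ref{eq:main}) follows from (\ref{eq:sandwich}).
\end{proof}

\section{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

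We write the tail of $\vc\pi$ as a convolution and apply Fatou's lemma twice. Put $r(N)=\ol{\vc\pi}(N)\vc e/\ol F(N)$.

Kac's formula \cite{Kac47} states that $\sum_{s\in E}\pi(s)\EE_s[T_E]=1$, where $T_E\ge1$ is the first return time to a nonempty set $E$. Taking $E=\bbL_0\cup\dots\cup\bbL_N$ with $N\ge1$, and conditioning on the first step, gives
\begin{equation}\label{eq:kac}
\ol{\vc\pi}(N)\vc e=\sum_{\ell=0}^N\vc\pi(\ell)\vc b_\ell(N-\ell),\qquad
\vc b_\ell(m):=\begin{cases}
\sum_{n>m}\vc B(n)\vc h(n-m),&\ell=0,\\[2pt]
\sum_{n>m}\vc A(n)\vc h(n-m),&\ell\ge1.
\end{cases}
\end{equation}
By (\ref{eq:h}) and the geometric convergence of $\vc G^m$, the vector $\vc h(k)-k\vc e/(-\sigma)$ is bounded in $k$. Hence, by (\ref{eq:tails}) and (\ref{eq:limits}), $\vc b_\ell(m)/\ol F(m)$ tends to $\vc c_B/(-\sigma)$ if $\ell=0$ and to $\vc c_A/(-\sigma)$ if $\ell\ge1$. Fatou's lemma applied to (\ref{eq:kac}) now gives $\liminf r(N)\ge c$.

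For the upper bound, choose $K>0$ with $\vc b_\ell(m)\le K\ol F(m)\vc e$ for all $\ell,m\ge0$. Fatou's lemma applied to the nonnegative differences $K\ol F(N-\ell)\vc e-\vc b_\ell(N-\ell)$ gives
\begin{equation}\label{eq:slack}
K\sum_{\ell=0}^N\vc\pi(\ell)\vc e\,\frac{\ol F(N-\ell)}{\ol F(N)}-r(N)\ge K-c-o(1).
\end{equation}
Let $V,V'$ be independent samples from $F$, rounded up to integers. Then $\PP(V>N)=\ol F(N)$ for integer $N$. Rounding adds at most $2$ to the sum, so $\PP(V+V'>N)\sim2\ol F(N)$. The weights
\[
\theta_N(j)=\frac{\PP(V=N-j)\,\ol F(j)}{\ol F(N)},\qquad0\le j\le N,
\]
therefore have sum $\PP(V\le N<V+V')/\ol F(N)\to1$. Also $\theta_N(j)\to0$ for each fixed $j$, because $F\in\calL$.

Let $X$ be the stationary level, independent of $V$. Compute $\PP(X+V>N)/\ol F(N)$ by conditioning on $X$, and again by conditioning on $V$. This shows that the sum in (\ref{eq:slack}) equals $1+\sum_{j=0}^N\theta_N(j)r(j)-r(N)$. Thus
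\begin{equation}\label{eq:average}
(K+1)\,r(N)\le K\sum_{j=0}^N\theta_N(j)r(j)+c+o(1).
\end{equation}
As in the usual proof of Kesten's bound (see \cite{Foss13}), we look at running maxima. If $r$ were unbounded, we could divide (\ref{eq:average}) by $r(N)$ along a subsequence with $r(N)=\max_{j\le N}r(j)\to\infty$, and get $K+1\le K$. So $L:=\limsup r(N)$ is finite. Now (\ref{eq:average}) and the two properties of the weights give $(K+1)L\le KL+c$, that is, $L\le c$. \qed

\section{A Counterexample with a Periodic $G$-matrix}\label{app:example}

This appendix shows that Assumption~\ref{as:aper} cannot be omitted from Theorem~\ref{th:main}. It is not used in the proofs above.

Let $a_n=\varepsilon n^{-1}e^{-\sqrt n}$ for $n\ge1$, let $a_0=0$, and let $a_{-1}=1-\sum_{n\ge1}a_n$. Choose $\varepsilon>0$ so small that $\sum_{n\ge1}na_n<a_{-1}$. Take $M_0=1$, $M_1=2$, and
\[
\vc W=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
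\vc A(n)=a_n\vc W^n,\qquad\vc B(-1)=a_{-1}\vc e,\qquad\vc B(1)=\bigl(\tfrac23,\tfrac13\bigr),
\]
with all other $\vc B(n)$ zero. Assumption~\ref{as:basic} holds, and $\vc G=\vc W$ has period two. Comparison with integrals gives $\sum_{n>N}a_n\sim2\varepsilon N^{-1/2}e^{-\sqrt N}$ and $\ool A(N)\vc e\sim4\varepsilon e^{-\sqrt N}\vc e$. So Assumption~\ref{as:tail} holds with the Weibull tail $\ol F(x)=e^{-\sqrt x}$, and $F\in\calS\cap\calL^p$ for $1<p<2$.

Define the column vector $\vc\chi$ by $\chi(k,i)=(-1)^{k+i}$ for $k\ge1$ and $\chi=0$ on $\bbL_0$. Under $\vc P$, this sign is constant during each excursion from level $0$. It equals $+1$ with probability $2/3$, independently of the length of the excursion. Hence $\vc\pi\vc\chi=\ol{\vc\pi}(0)\vc e/3>0$.

Let $v(k,i)=\min(k,N)\chi(k,i)$. The mean absolute level increment is at most $2$, so all entries of $(\vc I-\vc P)\vc v$ lie in $[-2,2]$. Truncation reverses the sign exactly when it removes an odd number of levels. Therefore $(\vc P-\vc P^{(N)})\vc v=2\beta_N\vc\chi$, where $\beta_N=N(a_{N+1}+a_{N+3}+\cdots)$. It follows that
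\[
2\|\piN-\vc\pi\|\ge\bigl|(\piN-\vc\pi)(\vc I-\vc P)\vc v\bigr|
=2\beta_N|\piN\vc\chi|\ge2\beta_N\bigl(\vc\pi\vc\chi-\|\piN-\vc\pi\|\bigr).
\]
Thus $\|\piN-\vc\pi\|\ge\vc\pi\vc\chi\,\beta_N/(1+\beta_N)$. Here $\beta_N\to0$. Since $a_n$ decreases for $n\ge1$, we also have $\beta_N\ge\frac N2\sum_{n>N}a_n\sim\varepsilon\sqrt N\,\ol F(N)$. Hence $\dTV(\piN,\vc\pi)/\ol F(N)\to\infty$.

\begin{thebibliography}{99}

\bibitem{Asmu03} S.~Asmussen: \emph{Applied Probability and Queues}, Second Edition (Springer, 2003).

\bibitem{Foss13} S.~Foss, D.~Korshunov, and S.~Zachary: \emph{An Introduction to Heavy-Tailed and Subexponential Distributions}, Second Edition (Springer, 2013).

\bibitem{Kac47} M.~Kac: On the notion of recurrence in discrete stochastic processes. \emph{Bulletin of the American Mathematical Society}, \textbf{53} (1947), 1002--1010.

\bibitem{Kimu10} T.~Kimura, K.~Daikoku, H.~Masuyama, and Y.~Takahashi: Light-tailed asymptotics of stationary tail probability vectors of Markov chains of M/G/1 type. \emph{Stochastic Models}, \textbf{26} (2010), 505--548.

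\bibitem{Masu13} H.~Masuyama: Tail asymptotics for cumulative processes sampled at heavy-tailed random times with applications to queueing models in Markovian environments. \emph{Journal of the Operations Research Society of Japan}, \textbf{56} (2013), 257--308.

\bibitem{Masu16} H.~Masuyama: A sufficient condition for the subexponential asymptotics of GI/G/1-type Markov chains with queueing applications. \emph{Annals of Operations Research}, \textbf{247} (2016), 65--95.

\bibitem{MKK} H.~Masuyama, Y.~Katsumata, and T.~Kimura: A subgeometric convergence formula for finite-level M/G/1-type Markov chains: via a block-decomposition-friendly solution for the Poisson equation of deviation matrix. arXiv:1809.03179.

\bibitem{Neut89} M.~F.~Neuts: \emph{Structured Stochastic Matrices of M/G/1 Type and Their Applications} (Marcel Dekker, 1989).

\bibitem{OM-geo} K.~Ouchi and H.~Masuyama: A geometric convergence formula for the level-increment-truncation approximation of M/G/1-type Markov chains. arXiv:2209.00310.

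\bibitem{OM-level} K.~Ouchi and H.~Masuyama: Level-wise subgeometric convergence of the level-increment truncation approximation of M/G/1-type Markov chains. \emph{Journal of the Operations Research Society of Japan}, \textbf{65}, no.~4 (2022); arXiv:2208.06134.

\bibitem{OM-TV} K.~Ouchi and H.~Masuyama: A subgeometric convergence formula for total-variation error of the level-increment truncation approximation of M/G/1-type Markov chains. arXiv:2302.11181; journal version in \emph{Journal of the Operations Research Society of Japan}, \textbf{66} (2023), 243--256.

\bibitem{Schw68} P.~J.~Schweitzer: Perturbation theory and finite Markov chains. \emph{Journal of Applied Probability}, \textbf{5} (1968), 401--413.

\bibitem{Taki04} T.~Takine: Geometric and subexponential asymptotics of Markov chains of M/G/1 type. \emph{Mathematics of Operations Research}, \textbf{29} (2004), 624--648.

\end{thebibliography}

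\end{document}
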